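# A Short Proof of the Capacity Theorem for the Hopfield Associative Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A shuffling argument gives a short proof of the capacity theorem of McEliece, Posner, Rodemich, and Venkatesh. The network stores $m$ independent, uniformly random $n$-tuples of $\pm1$'s as a sum of outer products. Each is to be recovered in one synchronous step from a probe with about $\rho n$ errors, placed independently of the memories, where $0\le\rho<1/2$ is fixed. The theorem locates the $m$ at which the probability of success tends to a prescribed value $e^{-t}$. This $m$ is asymptotic to $(1-2\rho)^2n/(2\log n)$ for one memory and to half as much for all memories together. The proof rests on Hoeffding's inequality and Stirling's formula, with no multidimensional limit theorem and no graph counting. For $\rho=0$ the statement is the published one. For $\rho>0$ the published wording needs two corrections, both shown to be necessary: $e^{-t}$ refers to individual probes, as in the original proof, and one constant changes if the matrix has nonzero diagonal.**

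## I. Introduction to the Capacity Problem

The associative memory of Hopfield [1] is a network of $n$ two-state neurons. It stores $m$ binary vectors, the *fundamental memories*, by adding their outer products. When it is shown a corrupted copy of one memory, each neuron receives a signal from that memory and noise from all the others. The capacity problem asks how large $m$ can be before the noise wins at some neuron.

McEliece, Posner, Rodemich, and Venkatesh answered this in the "Big Theorem" of [2, Sec. IX]. Their result gives the leading constants, the $\log\log n$ corrections, and the limiting probability of success throughout the transition. The difficulty is to show that finitely many rare failures are asymptotically independent, with small *relative* error.

For $q$ failures, the proof in [2] sorts the noise terms into $2^q$ random classes and controls the size of each class. It then applies a local limit theorem to each class, converts a $2^q$-dimensional lattice sum into a Gaussian integral, and estimates the boundary errors. This is done under the hypothesis that a certain bipartite graph has no loops, so the graphs with loops must afterwards be counted separately.

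Later work went in several directions. Komlós and Paturi [3] proved that arbitrary errors within a positive radius can be corrected. Kuh and Dickinson [4] studied capacity through normal approximation and exchangeability, and Venkatesh and Baldi [5] treated higher order networks. Bovier [6] proved a sharp upper bound for perfect retrieval by negative association, following an idea of Loukianova [7]. Sufficient conditions with the right leading constants follow quickly from exponential inequalities; see [8] and [9] for such arguments and further references. Those arguments do not give the limit $e^{-t}$. For both parts of the theorem with this limit, we know of no earlier proof simpler than that of [2].

Our proof uses one observation: *a noise sum can be brought back to zero by reversing a few randomly chosen terms, and this hardly moves the other noise sums.* The sums can therefore be detached one at a time, and the only distribution to be computed is the binomial. Loops play no part, so the two cases of the theorem have the same proof.

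Two elements are retained from [2]: the removal of finitely many rows and columns, as in [2, (8.5)], and the final use of truncated inclusion and exclusion. Coupling independent signs to signs with a prescribed sum is a standard device; see, for example, [10, Sec. 4.3]. Showing that a rare event can be switched on or off with little effect on the others is also the idea of the coupling approach to Poisson approximation [11]. The contribution here is the use of such a coupling for the Hopfield noise sums. No result of [2] is assumed.

Section II sets up the model and explains the two corrections. Section III describes the idea informally. Section IV collects three classical lemmas, and Section V proves the two key lemmas. Section VI contains the theorem and its converse. Section VII, which the proof does not need, determines what fraction of a Hamming sphere is attracted. Section VIII is a summary.

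## II. Outer Products and Row Sums

Let $x^{(1)},\dots,x^{(m)}\in\{\pm1\}^n$, $m\ge2$, be the fundamental memories. Their $mn$ components are independent *fair signs*, that is, each equals $\pm1$ with probability $1/2$. Fix $0\le g\le1$ and set

$$T_{jk}=\sum_{r=1}^m x_j^{(r)}x_k^{(r)}-gm\,\delta_{jk}.$$

The usual zero-diagonal matrix has $g=1$. One synchronous step sends $y$ to $\operatorname{sgn}(Ty)$, where $\operatorname{sgn}0=+1$.

Fix $0\le\rho<1/2$, and write

$$\theta=1-2\rho,\qquad N=(m-1)(n-1).$$

An *error pattern* is a vector $s\in\{\pm1\}^n$, and its *weight* is its number of $-1$'s. Applied to $x^{(l)}$, it produces the *probe* $y$ with $y_k=s_kx_k^{(l)}$. Let $\mathcal B$ be the set of patterns of weight at most $\rho n$. The corresponding probes form the (solid) Hamming sphere about $x^{(l)}$. A probe is *directly attracted* if $\operatorname{sgn}(Ty)=x^{(l)}$. This is the condition tested in [2, Sec. IX].

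Component $j$ is right after one step if the *row sum* $S_j^{(l)}(s)=x_j^{(l)}(Ty)_j$ is positive, and wrong if it is negative. Separating the terms with $r=l$ or $k=j$ gives

$$S_j^{(l)}(s)=b_j(s)+Z_j^{(l)}(s),$$

where the signal and the noise are

$$b_j(s)=\sum_{k\ne j}s_k+(1-g)m\,s_j, \tag{2.1}$$

$$Z_j^{(l)}(s)=\sum_{k\ne j}\sum_{r\ne l}s_k\,x_j^{(l)}x_k^{(l)}x_j^{(r)}x_k^{(r)}. \tag{2.2}$$

The variable $x_k^{(r)}$ enters (2.2) only through the term indexed by $(k,r)$. For fixed $s$, the noise is therefore a sum of $N$ independent fair signs.

Two points in the published statement need attention when $\rho>0$.

First, it speaks of spheres that are "almost entirely" attracted, whereas its proof computes the probability of success with one probe for each memory. We state the theorem for probes, as is also done in [8]. Section VII shows that the literal statement about spheres is false for $\rho>0$ and proves what holds in its place.

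Second, the calculation in [2, (8.2)] uses the simplified row sums

$$\theta n+(1-g)m-1+Z_j^{(l)}(\mathbf 1), \tag{2.3}$$

where $\mathbf 1$ is the error-free pattern. In (2.3) the diagonal always helps. By (2.1), it actually hurts at a component where the probe is wrong. As a result, the constant $\theta(1-g)$ in the published formulas must be replaced by

$$\gamma=-\log\left[(1-\rho)e^{-\theta(1-g)}+\rho\,e^{\theta(1-g)}\right]. \tag{2.4}$$

The two constants agree if $g=1$ or $\rho=0$. We prove both the theorem for the true row sums, with $\gamma$, and the theorem for (2.3), with the published constant.

## III. Decoupling Heuristics

This section is motivation only. Take $m$ of order $n/\log n$. A failure requires a noise of order $n$, and its probability is governed by $\exp(-b^2/2N)$ with $b$ of order $n$. Changing $b$ by $o(m)$ multiplies this probability by $1+o(1)$. We may thus disturb a noise sum by any amount much smaller than $m$.

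Suppose one noise sum is large and negative. To bring it back to zero, choose on the order of $n$ of its negative terms at random and reverse the variables $x_k^{(r)}$ in them. These reversals all push the chosen sum in the same direction. In any other noise sum they push both ways about equally often, so their net effect is about $\sqrt n$. This is far smaller than $m$.

After the reversals, the value of the first sum has been erased, while the other sums are nearly unchanged. They must therefore have been nearly independent of it. Lemma 1 makes this exact.

## IV. Preparation for the Proof

All three lemmas in this section are classical. We quote the first and include short proofs of the others. Let $\phi$ be the standard normal density and let $Q(u)=\int_u^\infty\phi$. Recall that $Q(u)\sim\phi(u)/u$ as $u\to\infty$. Together with the uniform continuity of $Q$, this gives

$$Q(u+\delta)\sim Q(u)\qquad\text{whenever }(1+|u|)\,\delta\to0. \tag{4.1}$$

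*Lemma A* (Hoeffding [12, Ths. 2 and 4]): Let $X$ be a sum of $d\ge1$ terms equal to $\pm1$. Suppose the terms are independent, or are sampled uniformly without replacement from a finite list. Then for $L>0$,

$$\Pr\left(|X-EX|\ge L\sqrt d\right)\le2e^{-L^2/2}.$$

The next lemma is the binomial tail estimate; compare [13, Ch. VII].

*Lemma B:* If $Z$ is a sum of $N$ independent fair signs, $N\to\infty$, and $u=o(N^{1/4})$, then

$$\Pr(Z<-u\sqrt N)\sim Q(u).$$

*Proof:* By symmetry we may treat the upper tail. Choose $v\to\infty$ with $2|u|\le v=o(N^{1/4})$. Uniformly over integers $z$ with the parity of $N$ and $|z|\le v\sqrt N$, Stirling's formula gives

$$\Pr(Z=z)\sim\sqrt{\frac2{\pi N}}\,\exp\left(-\frac{z^2}{2N}+O\!\left(\frac{z^4}{N^3}\right)\right)\sim\int_{(z-1)/\sqrt N}^{(z+1)/\sqrt N}\phi .$$

Summing and using (4.1), we get $\Pr(u\sqrt N<Z\le v\sqrt N)=(1+o(1))Q(u)+O(Q(v))$. Both $Q(v)$ and, by Lemma A, $\Pr(Z>v\sqrt N)$ are $O(e^{-v^2/2})$. This is $o(Q(u))$, because $Q(u)\ge Q(v/2)$. ∎

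The last lemma is truncated inclusion and exclusion. The theorem needs only variables in $[0,1]$; the wider range is used in Section VII.

*Lemma C:* For each $n$, let $(\xi_i)$ be a finite family of random variables in $[0,2]$, with $\max_iE\xi_i\to0$ and $\sum_iE\xi_i\to t<\infty$. Suppose that for each fixed $q$,

$$E(\xi_{i_1}\cdots\xi_{i_q})\sim E\xi_{i_1}\cdots E\xi_{i_q}$$

uniformly over distinct indices. Then $E\prod_i(1-\xi_i)\to e^{-t}$. If the $\xi_i$ are indicators, their sum $W$ converges in distribution to a Poisson variable of mean $t$.

*Proof:* Write $f(z)=\prod_i(1-z\xi_i)=\sum_q(-z)^q\sigma_q$, where $\sigma_q$ is the $q$th elementary symmetric function of the $\xi_i$. For $0\le z\le1$ each factor has modulus at most 1, so $|f^{(K)}(z)|\le K!\,\sigma_K$. By Taylor's theorem,

$$\Big|f(1)-\sum_{q<K}(-1)^q\sigma_q\Big|\le\sigma_K .$$

Terms with a repeated index contribute $O(\max_iE\xi_i)$ to $(\sum_iE\xi_i)^q$, so the hypotheses give $E\sigma_q\to t^q/q!$. Take expectations, let $n\to\infty$, and then let $K\to\infty$.

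For indicators, apply this result to the variables $z\xi_i$, $0<z\le1$. It gives $E(1-z)^W\to e^{-tz}$, which is convergence to the Poisson generating function. ∎

## V. The Two Key Lemmas

Take $q$ *distinct* pairs $(j_h,l_h)$ and arbitrary nonrandom patterns $s^{(h)}$, and put

$$Z_h=Z_{j_h}^{(l_h)}(s^{(h)}),\qquad h=1,\dots,q.$$

Two pairs may share a neuron or a memory.

*Lemma 1:* Let $q\ge2$, $m,n\ge2q$, and $L\ge1$. On an enlarged probability space there are random variables $Y_1,\dots,Y_q$ such that $Y_1$ is independent of $(Y_2,\dots,Y_q)$ and

$$\Pr\left(\max_h|Z_h-Y_h|>(q+5)L^2\sqrt{m+n}\right)\le6q\,e^{-L^2/2}.$$

*Proof:* The *core* is the rectangle of positions $(k,r)$ with $k\notin\{j_1,\dots,j_q\}$ and $r\notin\{l_1,\dots,l_q\}$. Let $M$ be its size. The variables $x_k^{(r)}$ outside the core form the *frame*. Let $w_h(k,r)$ be the $(k,r)$ term of $Z_h$, and let $U_h$ be the sum of $w_h$ over the core.

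On the core, $w_1(k,r)$ is $x_k^{(r)}$ times a sign determined by the frame. These $M$ values are thus independent fair signs, independent of the frame. Moreover $w_h=c_hw_1$ on the core, where

$$c_h(k,r)=x_{j_1}^{(l_1)}x_{j_h}^{(l_h)}\cdot\left(s_k^{(1)}s_k^{(h)}x_k^{(l_1)}x_k^{(l_h)}\right)\cdot\left(x_{j_1}^{(r)}x_{j_h}^{(r)}\right) \tag{5.1}$$

depends only on the frame.

*The shuffle.* Let $K$ be the number of core positions at which $w_1=+1$. List these positions in uniformly random order, and then list the remaining core positions in an independent uniformly random order. Call the whole list $\pi=(\pi_1,\dots,\pi_M)$. Given the frame, each possible value of $(K,\pi)$ has probability $2^{-M}/(K!\,(M-K)!)$, which depends on neither $\pi$ nor the frame. Hence $\pi$ is a uniform ordering of the core, and *$K$, $\pi$, and the frame are independent.*

In this notation,

$$U_h=\sum_{i\le K}c_h(\pi_i)-\sum_{i>K}c_h(\pi_i).$$

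Put $Y_1=U_1=2K-M$. For $h\ge2$, move the dividing point to the middle of the list:

$$Y_h=\sum_{i\le M/2}c_h(\pi_i)-\sum_{i>M/2}c_h(\pi_i).$$

Then $Y_1$ is a function of $K$, while $Y_2,\dots,Y_q$ are functions of $\pi$ and the frame. This is the required independence.

*The error.* We use Lemma A at most $3q$ times, each time discarding an event of probability at most $2e^{-L^2/2}$.

a) Each $Z_h-U_h$ is a sum of at most $q(m+n)$ independent fair signs, so $|Z_h-U_h|\le L\sqrt{q(m+n)}$.

b) We have $|2K-M|\le L\sqrt M$, so the dividing point moves a distance $d=|K-\lfloor M/2\rfloor|\le L\sqrt{mn}$.

c) Let $\bar c_h$ be the average of $c_h$ over the core, for $h\ge2$. By (5.1) it is, up to sign, an average over $k$ times an average over $r$. If $l_h\ne l_1$, the first is an average of at least $n/2$ independent fair signs. Otherwise $j_h\ne j_1$, and the second is an average of at least $m/2$ independent fair signs. In either case $|\bar c_h|\le L\sqrt{2/\min(m,n)}$.

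d) Given $K$ and the frame, $U_h-Y_h$ for $h\ge2$ is $\pm2$ times the sum of $d$ values of $c_h$ sampled without replacement. Hence $|U_h-Y_h|\le2d|\bar c_h|+2L\sqrt d$.

By b) and c), the last bound is at most

$$2\sqrt2\,L^2\sqrt{\max(m,n)}+2L^{3/2}(mn)^{1/4}\le5L^2\sqrt{m+n}.$$

Adding the bound in a) finishes the proof. ∎

*Lemma 2:* Fix $q\ge1$. If $n\to\infty$, $m\ge n^{3/4}$, and $u_h=o(n^{1/8})$ for each $h$, then

$$\Pr\left(Z_h<-u_h\sqrt N,\ 1\le h\le q\right)\sim\prod_{h=1}^qQ(u_h). \tag{5.2}$$

*Proof:* We use induction on $q$, starting from Lemma B. Take $L=n^{1/8}$ in Lemma 1. Then $\max_h|Z_h-Y_h|\le\delta\sqrt N$ except with probability at most $\eta$, where

$$\delta=O\left(n^{1/4}\sqrt{1/m+1/n}\right)=O(n^{-1/8}),\qquad \eta=6q\exp(-n^{1/4}/2).$$

Let $P$ be the left side of (5.2), and put

$$R(a)=\Pr\left(Z_1<-(u_1+a)\sqrt N\right)\Pr\left(Z_h<-(u_h+a)\sqrt N,\ 2\le h\le q\right).$$

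Replace the $Z$'s by the $Y$'s, factor the probability, and change back in each factor. This gives

$$R(2\delta)-3\eta\le P\le R(-2\delta)+3\eta .$$

By the induction hypothesis and (4.1), $R(\pm2\delta)\sim\prod_hQ(u_h)$. This product is $\exp(-o(n^{1/4}))$, so $\eta$ is negligible beside it. ∎

The pairs, patterns, and thresholds may vary arbitrarily with $n$. Thus (5.2) is uniform in them, provided the $|u_h|$ stay below a given function that is $o(n^{1/8})$. It contains the asymptotic formula of [2, Lemma 2] over that lemma's whole range, without the hypothesis on loops.

## VI. The Capacity Theorem

Give each memory one probe. Assume that the family of error patterns is independent of the memories, and that each pattern either has weight $\lfloor\rho n\rfloor$ or is uniformly distributed on $\mathcal B$. The patterns may depend on one another in any way. Call a memory *recalled* if it is a fixed point and its probe is directly attracted to it.

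*Theorem:* Fix $t>0$, $0\le\rho<1/2$, and $0\le g\le1$. Let $\theta=1-2\rho$, let $\gamma$ be given by (2.4), and let $n\to\infty$.

1) If

$$m=\frac{\theta^2n}{2\log n}\left[1+\frac{\frac12\log\log n+\gamma+\log(t\sqrt{4\pi})+o(1)}{\log n}\right], \tag{6.1}$$

then the expected number of recalled memories is asymptotic to $me^{-t}$.

2) If

$$m=\frac{\theta^2n}{4\log n}\left[1+\frac{\frac32\log\log n+\gamma-2\log\theta+\log(8t\sqrt{2\pi})+o(1)}{2\log n}\right], \tag{6.2}$$

then the probability that all $m$ memories are recalled tends to $e^{-t}$.

Moreover, the number of wrong components after one step, counted over one given probe in case 1) and over all probes in case 2), converges in distribution to a Poisson variable of mean $t$. With $\theta(1-g)$ in place of $\gamma$, the same Poisson limits hold for the number of negative sums of the form (2.3).

*Proof:* Let $\kappa=1$ in case 1) and $\kappa=2$ in case 2).

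For $1\le w\le\rho n$ we have $\binom n{w-1}/\binom nw\le\rho/(1-\rho)<1$. A uniform element of $\mathcal B$ therefore has weight below $\rho n-\sqrt n$ with probability $O(e^{-c\sqrt n})$ for some $c>0$. So we may condition on the patterns and assume that all weights lie in $[\rho n-\sqrt n,\rho n]$. The estimates below are uniform over such patterns.

By (2.1), $b_j=\theta n+(1-g)ms_j+O(\sqrt n)$. Since $m$ is of order $n/\log n$,

$$\frac{b_j^2}{2N}=\frac{\theta^2n}{2m}+\theta(1-g)s_j+o(1).$$

Lemma B now gives

$$\Pr\left(S_j^{(l)}(s)<0\right)\sim p\,e^{-\theta(1-g)s_j},\qquad p=\frac1\theta\sqrt{\frac m{2\pi n}}\;e^{-\theta^2n/(2m)}. \tag{6.3}$$

By (2.4), the sum of these probabilities over $j$ is asymptotic to $npe^{-\gamma}$.

Let $a$ be the numerator inside the brackets of (6.1) or (6.2). Then $\theta^2n/(2m)=\kappa\log n-a+o(1)$, and so

$$p\sim\frac{n^{-\kappa}e^a}{\sqrt{4\pi\kappa\log n}}\sim\begin{cases}te^\gamma/n,&\kappa=1,\\ te^\gamma/(mn),&\kappa=2.\end{cases} \tag{6.4}$$

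In both cases the expected number of negative row sums under consideration tends to $t$. Lemma 2 applies to these sums, since $b_j/\sqrt N=O(\sqrt{\log n})$. By Lemma C, the number of negative row sums is asymptotically Poisson with mean $t$. For the sums (2.3) the calculation is the same with every $s_j$ replaced by 1, which replaces $\gamma$ by $\theta(1-g)$.

It remains to deal with ties and with the fixed-point requirement. Formula (6.3) is unchanged when $b_j$ is decreased by 1. Hence the expected number of row sums in $[0,1)$ tends to zero, and the convention for $\operatorname{sgn}0$ does not affect the limits.

If $\rho=0$, a memory is its own probe, so direct attraction already makes it a fixed point. If $\rho>0$, then $\theta<1$. Since $b_j(\mathbf 1)\ge n-1$, Lemma A gives

$$\Pr\left(S_j^{(l)}(\mathbf 1)\le0\right)\le2e^{-(n-1)/(2(m-1))}=n^{-\kappa/\theta^2+o(1)}=o(n^{-\kappa}).$$

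At most $n^\kappa$ such sums are involved, so the memories under consideration are fixed with probability tending to 1.

Thus a given memory in case 1), or every memory in case 2), is recalled with probability $e^{-t}+o(1)$. In case 1), summing over the $m$ memories gives the expected number. ∎

The two statements about "$1-\epsilon$ of the sphere" that follow the theorem in [2] are now immediate. Let $F_l$ be the fraction of the sphere about $x^{(l)}$ that is directly attracted. Using independent uniform patterns, we obtain

$$EF_l\to e^{-t}\ \text{ under (6.1)},\qquad E\prod_lF_l\to e^{-t}\ \text{ under (6.2)}. \tag{6.5}$$

Take $t=\epsilon^2$ and apply Markov's inequality to $1-F_l$ and to $1-\prod_lF_l$. For large $n$ this gives $\Pr(F_l<1-\epsilon)<\epsilon$ in case 1), and $\Pr(\min_lF_l<1-\epsilon)<\epsilon$ in case 2).

The same lemmas give the capacities and their converses, with no appeal to monotonicity in $m$.

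*Corollary:* With probes as above, let $P_1$ be the probability that a given memory is recalled, and $P_2$ the probability that all are. Put $m_\kappa=\theta^2n/(2\kappa\log n)$ for $\kappa=1,2$, and fix $\epsilon>0$.

1) If $m\le m_\kappa$, then $P_\kappa\to1$.

2) If $m\ge(1+\epsilon)m_\kappa$ and $(1-g)m=O(n)$, then $P_\kappa\to0$.

The condition $(1-g)m=O(n)$ is automatic for the zero-diagonal matrix.

*Proof:* 1) Every pattern in $\mathcal B$, including $\mathbf 1$, has $b_j>\theta n-m-2$. Also $(\theta n-m-2)^2/N\ge2\kappa\log n-4$. By Lemma B with $u=\sqrt{2\kappa\log n-4}$, each of the at most $2n^\kappa$ relevant row sums is nonpositive with probability $o(n^{-\kappa})$.

2) Let $W$ count the negative row sums of the given probe if $\kappa=1$, and of the first $\lfloor m_2\rfloor$ probes if $\kappa=2$. Condition on their patterns as before. There are $n^{\kappa-o(1)}$ sums, each with

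$$|b_j|/\sqrt N\le(\theta+o(1))\sqrt{n/m}+O(1).$$

By Lemma B, $EW\ge n^{\kappa-\kappa/(1+\epsilon)-o(1)}\to\infty$. Lemma 2 with $q=2$ gives $EW^2\le EW+(1+o(1))(EW)^2$. Chebyshev's inequality then gives $\Pr(W=0)\to0$. ∎

## VII. Extension to Whole Spheres

We return to the first correction of Section II. For $\rho>0$, the probability $e^{-t}$ cannot be read as the probability that spheres are almost entirely attracted.

*Proposition:* Fix $t>0$, $0<\rho<1/2$, and $0\le g\le1$.

1) Under (6.1), $F_1\to e^{-t}$ in probability.

2) Under (6.2), $\min_lF_l\to1$ in probability.

*Proof:* Probe $x^{(1)}$ with two independent uniform patterns $s,s'\in\mathcal B$. Let $I_j$ and $I_j'$ indicate the events $S_j^{(1)}(s)<1$ and $S_j^{(1)}(s')<1$. All signals are at least $\theta n-m-1$. The calculation of (6.3) and Lemma 2 therefore give, uniformly over fixed $s,s'$,

$$EI_j=O(p),\qquad E(I_jI_k')=O(p^2)\quad(j\ne k). \tag{7.1}$$

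Call $(s,s')$ *typical* if both weights are at least $\rho n-\sqrt n$ and the patterns disagree in at least $\rho n$ places. Given such weights, the expected number of disagreements is $(2\rho(1-\rho)+o(1))n$, and $2\rho(1-\rho)>\rho$. Given also $s$, the error positions of $s'$ are a sample without replacement. So Lemma A shows that the pair is typical with probability tending to 1.

For a fixed typical pair, $\frac12\big(Z_j^{(1)}(s)+Z_j^{(1)}(s')\big)$ is a sum of at most $(1-\rho)mn$ independent fair signs. If $I_jI_j'=1$, this sum is below $-(\theta n-m-2)$. By Lemma A,

$$E(I_jI_j')\le2\exp\left(-\frac{(1-o(1))\,\theta^2n}{2(1-\rho)m}\right)=o(p). \tag{7.2}$$

1) Fix a typical pair and put $\xi_j=I_j+I_j'$. Expanding products and using Lemma 2, we see that Lemma C applies with $2t$ in place of $t$. Thus $E\prod_j(1-\xi_j)\to e^{-2t}$. By (7.2) and (6.4), the probability that some $\xi_j$ equals 2 tends to zero. Outside that event, the product is the indicator that all $\xi_j$ vanish.

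Row sums in $[0,1)$ are negligible as before, so both probes are attracted with probability $e^{-2t}+o(1)$. Averaging over the patterns gives $EF_1^2\to e^{-2t}$. With (6.5), this shows that the variance of $F_1$ tends to zero.

2) By the first bound in (7.1), the estimate $E(I_jI_j')=o(p)$ remains true after averaging over all pairs of patterns. Since $(1-F_1)^2$ is the conditional probability, given the memories, that both probes fail,

$$E(1-F_1)^2\le\sum_{j,k}E(I_jI_k')=O(n^2p^2)+o(np)=o(1/m)$$

by (6.4). Hence $E\sum_l(1-F_l)^2\to0$. ∎

Under the literal reading, then, the expected number in case 1) would be $o(m)$ and the probability in case 2) would tend to 1.

The second correction is necessary as well. If the published constant $\theta(1-g)$ is used in (6.1) or (6.2), the theorem shows that the true limiting probability is

$$\exp\left\{-t\left(1-\rho+\rho\,e^{2\theta(1-g)}\right)\right\}.$$

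This differs from $e^{-t}$ whenever $\rho>0$ and $g<1$.

## VIII. Summary and Prospectus

For independent unbiased memories, and probes whose errors are independent of them, we have obtained the one-step capacities $(1-2\rho)^2n/(2\log n)$ and $(1-2\rho)^2n/(4\log n)$, together with the Poisson law at each transition. All the dependence between different row sums is handled by Lemma 1, which shuffles the terms of one sum and moves a dividing point to the middle of the list.

We have not treated the extensions proposed in [2, Secs. X and XI]. In convergence over several steps, the later error patterns depend on the memories. With a quantized connection matrix, the noise is no longer linear in the core variables. Either extension would need a new version of Lemma 1.
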